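\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of Convergence for\\ Discounted Policy Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient algorithms often discount future rewards even when their objective is undiscounted.
Nota (2022) proved that the resulting biased iteration still has convergent objective values and vanishing gradients, provided that the gap between the discount factor and one shrinks at least as fast as the step size.
We give a short, self-contained proof of this theorem.
The mean value theorem yields one inequality for every block of consecutive updates, and the two conclusions follow from two choices of block.
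No convergence theorem for gradient methods is used.
\end{abstract}

\section{Introduction}

In \emph{reinforcement learning} (RL), a \emph{policy gradient method} improves a parameterized policy by moving its parameters along an estimate of the gradient of the expected total reward \citep{williams1992,sutton2000}.
To reduce variance, implementations usually weight later rewards by powers of a \emph{discount factor}, $\gamma$.
The expected update direction, called the \emph{discounted approximation}, is then biased \citep{thomas2014}, and in general it is not a gradient at all \citep{nota2020}.

\citet[Theorem 2]{nota2022} showed that the usual guarantees of gradient ascent survive if $1-\gamma$ is at most a constant multiple of a suitably decaying step size.
That proof has two parts.
The first bounds the bias through three lemmas and two corollaries, using an identity of \citet{nota2020}, the Bellman equation, and an induction on the derivatives of the state distribution.
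The second applies a theorem of \citet{bertsekas2000}, whose proof contains all of the asymptotic analysis.

In this paper, we replace both parts.
The discounted approximation is a polynomial in $\gamma$ with bounded coefficients, so the bias bound is immediate.
We then show that any block of updates whose step sizes add up to $h$ changes the objective $J$ by at least $h\|\nabla J\|^2-Ch^2$, where the gradient is taken at the start of the block.
Blocks of one update show that the objective values converge.
Blocks with $h$ close to a fixed $\varepsilon$ then show that $\limsup\|\nabla J\|^2\le C\varepsilon$.

\section{Background}

\subsection{Notation}

We work in the setting of \citet{nota2022}: a \emph{Markov decision process} with finite state and action sets $\mathcal S$ and $\mathcal A$ and a horizon $T\ge1$.
At each time $t=0,\dots,T-1$, the agent is in state $S_t$, draws $A_t\sim\pi_\theta(\cdot\mid S_t)$, and collects a reward $R_t$ with $|R_t|\le R_{\max}$.
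An episode that ends early is padded with an absorbing state and zero rewards.
Only the \emph{policy} $\pi_\theta$ depends on the parameter $\theta\in\mathbb R^d$; the initial, transition, and reward distributions do not.

Write $\E_\theta$ for expectation under $\pi_\theta$ and $\|\cdot\|$ for the Euclidean norm.
The \emph{objective} and, for $\gamma\in[0,1]$, the \emph{discounted action-value} at time $t$ are
\[
J(\theta)=\E_\theta\Bigg[\sum_{k=0}^{T-1}R_k\Bigg],
\qquad
Q^{\pi_\theta}_\gamma(S_t,A_t)=\E_\theta\Bigg[\sum_{k=t}^{T-1}\gamma^{k-t}R_k\,\Bigg|\,S_t,A_t\Bigg],
\]
with $0^0=1$. In particular, $|J|\le TR_{\max}$.

\subsection{Policy Gradient Methods}

Let $\psi_t=\nabla_\theta\ln\pi_\theta(A_t\mid S_t)$. The discounted approximation is
\begin{equation}
\label{eq:poly}
\hat\nabla(\theta,\gamma)
:=\E_\theta\Bigg[\sum_{t=0}^{T-1}Q^{\pi_\theta}_\gamma(S_t,A_t)\,\psi_t\Bigg]
=\sum_{0\le t\le k<T}\gamma^{k-t}\,\E_\theta[R_k\psi_t],
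\end{equation}
where the second form holds because $\psi_t$ is a function of $(S_t,A_t)$.
The \emph{policy gradient theorem} \citep{williams1992,sutton2000} states that
\begin{equation}
\label{eq:pg}
\nabla J(\theta)=\hat\nabla(\theta,1).
\end{equation}
Indeed, $\E_\theta[R_k]$ is a finite sum over histories $(s_0,a_0,\dots,s_k,a_k)$, and each term is a constant times $\prod_{t\le k}\pi_\theta(a_t\mid s_t)$.
The product rule therefore gives $\nabla\E_\theta[R_k]=\sum_{t\le k}\E_\theta[R_k\psi_t]$.

We use the same two regularity conditions as \citet{nota2022}.

\begin{ass}
\label{ass:score}
Each $\ln\pi_\theta(a\mid s)$ is differentiable in $\theta$, and $\|\nabla_\theta\ln\pi_\theta(a\mid s)\|\le L_\pi$ for all $\theta$, $s$, and $a$.\footnote{\citet{nota2022} writes this bound without a norm. The one-sided, coordinatewise reading is also covered, since we only need a bound on $\E_\theta\|\psi_t\|$. Each coordinate of $\psi_t$ has mean zero, so that reading gives $\E_\theta\|\psi_t\|\le 2dL_\pi$.}
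\end{ass}

\begin{ass}
\label{ass:smooth}
For all $\theta$ and $\theta'$, $\|\nabla J(\theta)-\nabla J(\theta')\|\le L\|\theta-\theta'\|$.
\end{ass}

The original proof invokes Assumption~\ref{ass:smooth} (Assumption 1 there) as a property of the parameterization.\footnote{It holds, for example, if Assumption~\ref{ass:score} holds and each $\nabla_\theta\pi_\theta(a\mid s)$ is Lipschitz. This is because $J$ is a polynomial in the probabilities $\pi_\theta(a\mid s)$, and bounded functions with bounded Lipschitz gradients are closed under sums and products.}
We list it explicitly because the theorem is false without it, as the remark in Section~\ref{sec:main} shows.

\subsection{Earlier Proofs for Gradient Methods with Errors}

The standard analysis of a gradient method with step sizes $\alpha_i$ starts from an inequality for a single update.
Summing it gives $\sum_i\alpha_i\|\nabla J(\theta_i)\|^2<\infty$, which implies only that $\liminf_i\|\nabla J(\theta_i)\|=0$.
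A further argument must then rule out oscillation.
\citet{bertsekas2000} do this by contradiction, estimating the intervals on which the gradient norm crosses between two levels.
Later treatments package this step as a separate result about sequences \citep{orabona2020,li2022}; see \citet{li2026} for a recent use.
An alternative is to expand a second function, $\|\nabla J\|^2$, show that its values converge too, and then identify their limit \citep{bottou1998,bottou2018}.

Our proof needs neither the weighted series nor any of these further arguments.
It is closest to the analyses of \citet{tadic2015}, \citet{tadic2017}, and \citet{qiu2024}, who expand the objective over windows of iterations in order to control noise or momentum.
We borrow the idea of a block expansion from this line of work.
Our last step is a discrete form of the classical argument that a convergent function with a Lipschitz derivative has derivative tending to zero, often called Barb\u{a}lat's lemma \citep{barbalat1959}.

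The simplification comes from the coupling of the discount factor to the step size.
It makes the block inequality hold for \emph{every} block, with one constant and no separate error term.
The inequality then takes no more work than its single-update case, and it is the only estimate on the objective values that we need.

\section{Bias in the Discounted Approximation}

Bias terms of order $1-\gamma$ appear in \citet{baxter2001} and \citet{guo2021} for the average-reward gradient, and in \citet{nota2022} for the present setting.
Here the bound can be read directly from Equation~\ref{eq:poly}.

\begin{lemma}
\label{lem:bias}
Let $B=T^3R_{\max}L_\pi$. For all $\theta$ and all $\gamma\in[0,1]$,
\[
\|\hat\nabla(\theta,\gamma)\|\le B,
\qquad
\|\hat\nabla(\theta,\gamma)-\nabla J(\theta)\|\le B(1-\gamma).
\]
\end{lemma}

\begin{proof}
The last sum in Equation~\ref{eq:poly} has at most $T^2$ terms, and $\|\E_\theta[R_k\psi_t]\|\le R_{\max}L_\pi$.
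The first bound follows from $0\le\gamma^{k-t}\le1$.
The second follows from Equation~\ref{eq:pg} and $0\le 1-\gamma^{k-t}\le T(1-\gamma)$.
\end{proof}

\section{Convergence of the Discounted Approximation}
\label{sec:main}

We can now prove the theorem of \citet{nota2022}.

\begin{thm}
\label{thm:main}
Suppose that Assumptions~\ref{ass:score} and~\ref{ass:smooth} hold. Starting from any $\theta_0$, let
\[
\theta_{i+1}=\theta_i+\alpha_i\hat\nabla(\theta_i,\gamma_i),
\]
where $\alpha_i>0$ and $\gamma_i\in[0,1]$ satisfy, for some constant $c>0$,\footnote{The sign of $c$ is implicit in the original statement. For $c\le0$, the last condition would place no restriction on $\gamma_i$.}
\[
\sum_{i=0}^\infty\alpha_i=\infty,
\qquad
\sum_{i=0}^\infty\alpha_i^2<\infty,
\qquad
\alpha_i\ge c(1-\gamma_i)\ \text{ for all } i.
\]
Then $J(\theta_i)$ has a finite limit, $\nabla J(\theta_i)\to0$, and $\nabla J$ vanishes at every limit point of $(\theta_i)$.
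\end{thm}

\begin{proof}
Write $v_i=\hat\nabla(\theta_i,\gamma_i)$ and $g_i=\nabla J(\theta_i)=\hat\nabla(\theta_i,1)$.
Both have norm at most $B$ by Lemma~\ref{lem:bias}.

Take any $n<m$ and let $h=\alpha_n+\dots+\alpha_{m-1}$.
The points $\theta_n,\dots,\theta_m$ lie in the closed ball of radius $Bh$ about $\theta_n$, and on this ball $\nabla J$ is within $LBh$ of $g_n$.
For $n\le i<m$, Lemma~\ref{lem:bias} gives $\|v_i-g_i\|\le B\alpha_i/c\le Bh/c$, so $\|v_i-g_n\|\le(L+1/c)Bh$.
Hence, for every $\xi$ in the ball,
\[
\nabla J(\xi)\cdot v_i
=\|g_n\|^2+(\nabla J(\xi)-g_n)\cdot v_i+g_n\cdot(v_i-g_n)
\ge\|g_n\|^2-Ch,
\]
where $C=(2L+1/c)B^2$.
By the mean value theorem, for some $\xi$ on the segment from $\theta_n$ to $\theta_m$,
\begin{equation}
\label{eq:block}
J(\theta_m)-J(\theta_n)=\sum_{i=n}^{m-1}\alpha_i\,\nabla J(\xi)\cdot v_i\;\ge\;h\|g_n\|^2-Ch^2.
\end{equation}

First take $m=n+1$.
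Then Equation~\ref{eq:block} shows that the bounded sequence $J(\theta_n)+C\sum_{i<n}\alpha_i^2$ is nondecreasing.
It therefore converges, and so does $J(\theta_n)$.

Next fix $\varepsilon>0$, and for each $n$ take the least $m>n$ for which $h\ge\varepsilon$.
Such an $m$ exists because $\sum_i\alpha_i=\infty$.
Since $\varepsilon\le h<\varepsilon+\alpha_{m-1}$ and $\alpha_i\to0$, we have $h\to\varepsilon$ as $n\to\infty$.
The values $J(\theta_m)$ and $J(\theta_n)$ have the same limit, so Equation~\ref{eq:block} gives
\[
\|g_n\|^2\le\frac{J(\theta_m)-J(\theta_n)}{h}+Ch\;\longrightarrow\;C\varepsilon.
\]
As $\varepsilon$ was arbitrary, $g_n\to0$.
By continuity, $\nabla J$ vanishes at every limit point of $(\theta_n)$.
\end{proof}

\begin{rem}
The following example is not needed for the proof, but it shows that Assumption~\ref{ass:smooth} cannot be dropped.
Take $T=1$, a single initial state $s$, and two actions $\pm1$ with rewards $\pm1$. Let
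\[
\pi_\theta(\pm1\mid s)=\frac{1\pm f(\theta)}{2},
\qquad
f(\theta)=\frac{\sin(e^\theta)}{2e^\theta},
\qquad \theta\in\mathbb R.
\]
Then $J=f$, and $\hat\nabla(\theta,\gamma)=f'(\theta)=\frac12\cos(e^\theta)-f(\theta)$ for every $\gamma$.
Since $|f|\le\frac12$ and $|f'|\le1$, Assumption~\ref{ass:score} holds with $L_\pi=2$.
The schedule $\alpha_i=2\ln\frac{i+2}{i+1}$, $\gamma_i=1$ meets the conditions of Theorem~\ref{thm:main}.
However, if $\tau$ is the period of the sine and $\theta_0=\ln\tau$, then induction gives $\theta_i=\ln((i+1)\tau)$ and $\nabla J(\theta_i)=\frac12$ for all $i$.
\end{rem}

\section{Conclusions}

We have proved the convergence theorem of \citet{nota2022} from the definitions, using only elementary calculus.
Lemma~\ref{lem:bias} bounds the bias without the Bellman equation or derivatives of the state distribution, and its constant does not involve $|\mathcal S|$ or $|\mathcal A|$.
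Equation~\ref{eq:block} then takes the place of the general theory of gradient methods with errors.
As in the original theorem, the iterates need not be bounded, and neither the step sizes nor the discount factors need be monotone.

\end{document}
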